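\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Fill}{Fill}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{\bf Low-Rank Tensor Completion with an Unknown Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of an $n\times n\times q$ tensor, $q\le n$, whose frontal slices have rank $r$ after an orthogonal transform along the third mode. Existing exact recovery guarantees assume that the transform is given, although in practice it is learned from the incomplete data. We determine the cost of learning it. For tensors with Gaussian factors, well-conditioned slices and any incoherent transform, a polynomial-time algorithm recovers both the tensor and the transform exactly from $(r+\sqrt{rq})nq$ random entries, up to logarithmic factors, and is stable under noise. An exhaustive search needs only about $rnq$ entries for consistent estimation, as if the transform were known. We prove that low-degree polynomials cannot close this gap: when $rq$ is at least of order $n$, they cannot predict a missing entry from substantially fewer than $\sqrt{rq}\,nq$ noisy entries. For $n\times n\times n$ tensors, the statistical sample size is thus $rn^2$, while the algorithm and the lower bound meet at $\sqrt r\,n^{5/2}$.
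\end{abstract}

\section{Introduction}

Multispectral images, videos and medical scans are naturally stored as third-order tensors, and often only some of their entries are observed. A successful model for such data is that the frontal slices have low rank once a suitable orthogonal matrix $U$ has been applied to every tube. The right $U$ depends on the data. The learning problem that one would like to solve is therefore
\begin{equation}\label{general}
\min_{\X,\,U}\ \|\PO(\X-\Y)\|_F^2\quad\text{s.t.}\quad \rank_U(\X)\le r,\quad UU^T=I,
\end{equation}
where $\Y$ is observed on the index set $\Omega$ and $\rank_U(\X)$ is the largest rank of a transformed slice. We ask how many entries this problem requires, with and without a limit on computation.

\subsection{Low-Rank Tensor Completion}

Much of the theory of tensor completion concerns the CANDECOMP/PARAFAC (CP) rank. For $n\times n\times n$ tensors of bounded CP rank, Barak and Moitra \cite{BM} gave a polynomial-time method that uses about $n^{3/2}$ entries, together with evidence that this cannot be improved. Potechin and Steurer \cite{PS} obtained exact recovery of $R\le n$ orthogonal components from about $Rn^{3/2}$ entries. Montanari and Sun \cite{MS} obtained approximate recovery with the same sample size for independent random components, allowing $n\le R\ll n^{3/2}$.

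The tensors in \eqref{general} are block term decompositions \cite{DL}. In the cubic case they have $R=rn$ components, and groups of $r$ components share their third factor. The last two results do not cover this structure when $r>1$, and their sample size $rn^{5/2}$ would exceed the size of the tensor once $r>\sqrt n$. With complete data, the task is to find a low-rank basis of a matrix subspace. Nakatsukasa et al.\ \cite{NSU} studied alternating projections for it, and Johnston et al.\ \cite{JLV} gave an algebraic method that runs in polynomial time for fixed $r$.

\subsection{Tensor SVD and the Choice of Transform}

The tensor singular value decomposition (SVD) was introduced with the Fourier transform \cite{KM} and later extended to other transforms \cite{KKA,SNZ20}. For incoherent $n\times n\times q$ tensors and a \emph{given} transform, convex programming recovers the tensor from about $rnq$ entries. See Zhang and Aeron \cite{ZA} for the Fourier transform and Song et al.\ \cite{SNZ23} for general unitary transforms.

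Transforms fitted to the data often work better in experiments, and several ways of fitting them have been proposed \cite{SNZ20,KLL,NK}. Our starting point is the work of Xia, Ng and Zhang \cite{XNZ} on nonconvex regularization of the transformed singular values. Their error bound is stated for a fixed $U$. Their experiments instead compute $U$ from the SVD of the mode-3 unfolding of a pilot estimate. To our knowledge, no earlier result shows that an unknown transform and the tensor can both be recovered from a small fraction of the entries.

\subsection{The Contribution}

Our main result, Theorem \ref{thm:alg}, gives exact recovery of the tensor and the transform in polynomial time from about $(r+\sqrt{rq})nq$ entries, for tensors with random factors. It allows $q=n$ and ranks up to $n/\mathrm{polylog}(n)$. When $r\ge q$, learning the transform costs only logarithmic factors.

When $r<q$, the sample size exceeds the number of parameters by the factor $\sqrt{q/r}$. Theorem \ref{thm:stat} shows that this factor is not needed statistically. Theorem \ref{thm:low} shows that low-degree polynomial estimators do need it, for noisy data and $rq$ at least of order $n$. Table \ref{tab} summarizes the cubic case.

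\begin{table}[h]
\centering
\caption{Sample sizes for $n\times n\times n$ tensors, up to logarithmic factors.}\label{tab}
\begin{tabular}{llll}
\toprule
Transform & Method & Entries & Reference\\
\midrule
known & convex programming & $rn^2$ suffice & \cite{ZA,SNZ23}\\
unknown & exhaustive search & $rn^2$ suffice & Theorem \ref{thm:stat}\\
unknown & polynomial time & $\sqrt r\,n^{5/2}$ suffice & Theorem \ref{thm:alg}\\
unknown & polynomials of polylogarithmic degree & $\sqrt r\,n^{5/2}$ needed & Theorem \ref{thm:low}\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:model} presents the model and the statistical guarantee. Section \ref{sec:alg} gives the algorithm and its convergence theorem, Section \ref{sec:low} the lower bound, and Section \ref{sec:conc} some open questions. All proofs are in the appendices.

\subsection{Preliminaries}

Throughout, $1\le r,q\le n$. The frontal slices of $\X\in\R^{n\times n\times q}$ are $\X^{\langle l\rangle}$, and its tubes are $\X_{ij\cdot}\in\R^q$. For $v\in\R^q$ and $R\in\R^{n\times n}$, let
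\[
\X(v)=\sum_{l=1}^q v_l\X^{\langle l\rangle},\qquad
\X^\dagger(R)=\big(\langle\X^{\langle l\rangle},R\rangle\big)_{l\le q},\qquad
(R\otimes v)_{ijl}=R_{ij}v_l .
\]
If $U$ is orthogonal with rows $u_1,\dots,u_q$, the transformed slices are $\X(u_k)$. Thus $\X=\sum_k\X(u_k)\otimes u_k$ and $\rank_U(\X)=\max_k\rank\X(u_k)$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The operator $\PO$ sets the entries outside $\Omega$ to zero. Each index belongs to $\Omega$ independently with probability $p$, so about $pn^2q$ entries are observed. The letter $C$ denotes absolute constants that may change from line to line.

\section{Nonconvex Model with an Unknown Transform}\label{sec:model}

Our algorithmic results concern the following model.

\begin{assumption}\label{ass}
The underlying tensor is $\X^*=\sum_{k=1}^qM_k\otimes u_k$ with $M_k=A_k\Sigma_kB_k^T$, where:

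(i) The matrices $A_k,B_k\in\R^{n\times r}$ have independent $N(0,1/n)$ entries.

(ii) Each $\Sigma_k$ is a fixed diagonal matrix with diagonal entries in $[1/\kappa,1]$.

(iii) The $u_k$ are the rows of a fixed orthogonal matrix $U$ with $\|U\|_\infty^2\le\mu/q$.

(iv) We observe $\PO(\Y)$, where $\Y-\X^*$ has independent $N(0,\sigma^2r/n^2)$ entries and $0\le\sigma\le1$. The factors, the noise and $\Omega$ are independent.
\end{assumption}

The entries of $\X^*$ have size about $\sqrt r/n$, so $\sigma$ is a relative noise level. Condition (iii) holds with $\mu=2$ for the discrete cosine transform. It holds with $\mu=O(\log n)$, with high probability, for a uniformly random orthogonal matrix.

\begin{remark}
If every $\Sigma_k=I$, then $\X^*$ is the $U$-product of two Gaussian tensors, the usual synthetic model in this area. Its mode-3 unfolding has expected Gram matrix $rI$ for every $U$. So the population version of the SVD rule in \cite{SNZ20,XNZ} carries no information about the transform.
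\end{remark}

\subsection{Statistical Guarantee}

As in \cite{XNZ}, we add an entrywise constraint to \eqref{general}. Let $\mathcal M_c$ be the compact set of tensors with $\|\X\|_\infty\le c$ and $\rank_U(\X)\le r$ for some orthogonal $U$.

\begin{theorem}\label{thm:stat}
Let $n\ge2$, fix any $\X^*\in\mathcal M_c$, and let $\Y-\X^*$ have independent centered Gaussian entries of variance at most $c^2$. With probability at least $1-Cn^{-10}$, every minimizer $\widehat\X$ of $\|\PO(\X-\Y)\|_F$ over $\mathcal M_c$ satisfies
\[
\|\widehat\X-\X^*\|_F^2\le Cc^2\,\frac{rnq\log n}{p}.
\]
\end{theorem}

The proof, a standard covering argument, is in Appendix B. Under Assumption \ref{ass} we can take $c=\mathrm{polylog}(n)\sqrt r/n$. For bounded $\kappa$, the squared relative error is then at most $\mathrm{polylog}(n)\,r/(np)$. Hence about $rnq$ entries suffice, which is the order of the number of parameters even when $U$ is known. Theorem \ref{thm:stat} gives no efficient way to compute $\widehat\X$.

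\section{Optimization Algorithm}\label{sec:alg}

The algorithm is given $r,\kappa,\mu,\sigma$ and $p$. Put
\[
\Lambda=\kappa\mu\log n,\qquad \omega=\frac{r+\sqrt{rq}}{n},\qquad T=\lceil C_1\kappa^2\log n\rceil,\qquad J=2T+2,
\]
where $C_1$ is a large absolute constant.

We first turn the data into $J$ independent batches, as in the golfing scheme \cite{Gross}. Define $p_0\ge p/J$ by $(1-p_0)^J=1-p$. Assign each observed entry to a random set of batches, drawn as a Bernoulli$(p_0)$ subset of $\{1,\dots,J\}$ conditioned to be nonempty. In batch $j$, add $\sigma\sqrt{Jr}\,(g_j-\bar g)/n$ to its value, where $g_1,\dots,g_J$ are new standard Gaussians with average $\bar g$. Given $\X^*$, the batches are independent Bernoulli$(p_0)$ samples with independent noise of variance $J\sigma^2r/n^2$.

For a current estimate $\X$, let
\[
\Fill(\X)=\X+p_0^{-1}\mathcal P_{\Omega'}(\Y'-\X),
\]
where each call uses a new batch $(\Omega',\Y')$. This is an unbiased estimate of $\X^*$ whose variance decreases as $\X$ approaches $\X^*$. We write $\clip$ for the projection onto $\{v:\|v\|_\infty^2\le\mu/q\}$.

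\subsection{Learning the Transform}

A combination of many slices $M_k$ has a flatter spectrum than a single slice. So the quartic form $\Tr\big((\X^*(v)\X^*(v)^T)^2\big)$ is large on the unit sphere near the vectors $\pm u_k$. It plays the role of the fourth cumulant in independent component analysis \cite{CS}. We estimate its coefficients by summing over rectangles of observed entries. The rounding in Steps 3 and 4 follows the ideas of \cite{MSS,SS}. Below, $E_{ab}$ denotes a matrix unit.

\begin{algorithm}[H]
\caption{Initial Estimate of the Transform}\label{alg1}
\begin{enumerate}
\item Let $\G=\Fill(0)$, $n'=\lfloor n/2\rfloor$, $I=\{1,\dots,n'\}$ and $I'=\{n'+1,\dots,2n'\}$. Form the $q^2\times q^2$ matrix
\[
F_{(a,c),(b,d)}=\sum_{i,j\in I}\ \sum_{i',j'\in I'}\G_{ija}\,\G_{i'jb}\,\G_{i'j'c}\,\G_{ij'd}.
\]
\item Let $\widehat\Pi$ be the projector onto the $q$ leading left singular vectors of $F$, viewed as a linear map on $\R^{q\times q}$.
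\item Find a linear map $\Phi$ minimizing $\|\Phi-\widehat\Pi\|$ under the convex constraints
\[
\Big\|\sum_{a,b}\Phi(E_{ab})\Phi(E_{ab})^T\Big\|\le1,\qquad
\Big\|\sum_{a,b}\Phi(E_{ab})^T\Phi(E_{ab})\Big\|\le1 .
\]
\item Repeat $n^{C_1}$ times. Draw a standard Gaussian matrix $G$, and let $x$ be a leading left singular vector of $\Phi(G)$. If $\langle xx^T,\Phi(xx^T)\rangle\ge0.9$, record a leading left singular vector of $\Phi(xx^T)$.
\item Keep a maximal set of recorded vectors with pairwise inner products in $[-1/2,1/2]$. Apply $\clip$ to each and output them as $v_1,\dots,v_q$.
\end{enumerate}
\end{algorithm}

\subsection{Alternating Refinement}

We next update the slices and the transform in turn. The slice update is a generalized Nystr\"om approximation \cite{Nak} with fixed sketching matrices. The transform update is a sampled gradient step toward the low-rank matrix just computed, in the spirit of \cite{NSU}.

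\begin{algorithm}[H]
\caption{Refinement of the Tensor and the Transform}\label{alg2}
\begin{enumerate}
\item Let $\G=\Fill(0)$. Let $P_k,Q_k\in\R^{n\times r}$ contain the leading left and right singular vectors of $\G(v_k)$, with every row of squared norm above $\Lambda^3r/n$ set to zero. Set $L_k=0$ and $\X=0$.
\item Repeat $T$ times. Let $\G=\Fill(\X)$ and $\G'=\Fill(0)$. For each $k$, compute
\begin{align*}
L_k&\leftarrow\G(v_k)Q_k\big(P_k^T\G(v_k)Q_k\big)^{-1}P_k^T\G(v_k),\\
v_k'&\leftarrow v_k-\tfrac1{8r}\,\G'^{\dagger}\big(\G(v_k)-L_k\big),\qquad
v_k\leftarrow\clip\big(v_k'/\|v_k'\|\big).
\end{align*}
Let $\widetilde V$, with rows $\tilde v_k$, be the orthogonal polar factor of the matrix with rows $v_k$. Set $\X\leftarrow\sum_kL_k\otimes\tilde v_k$.
\item If $\sigma=0$, run gradient descent with step size $n^{-C_1}$ on
\[
\Big\|\PO\Big(\sum_kY_kZ_k^T\otimes w_k-\Y\Big)\Big\|_F^2,\qquad Y_k,Z_k\in\R^{n\times r},\quad w_k\in\R^q,
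\]
within the affine space $Z_k^TQ_k=I$, $\langle w_k-v_k,v_k\rangle=0$. Start from $Y_k=L_kQ_k$, $Z_k^T=(P_k^TL_kQ_k)^{-1}P_k^TL_k$ and $w_k=v_k$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:alg}
There are absolute constants $C_0,C_1,C_2$ with the following property. Suppose that Assumption \ref{ass} holds, $n\ge3$, and
\begin{equation}\label{rate}
p\ \ge\ C_0\Lambda^{C_0}\,\frac{r+\sqrt{rq}}{n}.
\end{equation}
Then, with probability at least $1-n^{-10}$, the following hold after reordering the $u_k$ and changing their signs.

(i) At the end of Step 2 of Algorithm \ref{alg2},
\[
\frac{\|\X-\X^*\|_F}{\|\X^*\|_F}+\max_k\|v_k-u_k\|\le C_2\Lambda^{C_2}\,\sigma\sqrt{\omega/p}+n^{-10}.
\]

(ii) If $\sigma=0$, then in Step 3 the tensor $\sum_kY_kZ_k^T\otimes w_k$ converges to $\X^*$, and $w_k/\|w_k\|$ converges to $u_k$. For every $\epsilon\in(0,1/2)$, both errors are at most $\epsilon$ after $n^{O(1)}\log(1/\epsilon)$ gradient steps.
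\end{theorem}

The proof is given in Appendices C and D. All earlier steps use $n^{O(1)}$ arithmetic operations and SVDs, and one convex program, which it suffices to solve to accuracy $1/n$. The sample size does not depend on $\epsilon$, and no initial guess of $U$ is required.

The two terms in \eqref{rate} have different origins. The term $r/n$ is the cost of completing the slices. The term $\sqrt{rq}/n$ is needed in Algorithm \ref{alg1}: the signal in $F$ has singular values of order $r$, and the main noise term has norm of order $qr^2/(np)^2$.

\section{Computational Lower Bound}\label{sec:low}

We now ask whether the term $\sqrt{rq}/n$ is necessary. We use the framework of Schramm and Wein \cite{SW}, in which estimators are polynomials of degree $D$ in the data. Polylogarithmic degree captures many spectral and message passing methods. We allow the polynomial to depend on $\Omega$ in an arbitrary way.

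\begin{theorem}\label{thm:low}
Let Assumption \ref{ass}(i) and (iv) hold with $\Sigma_k=I$ and $\sigma>0$. Let $U$ be Haar distributed on the orthogonal group, independently of everything else. For $D\ge1$, put
\[
\Theta=\max\{1,\,n/(rq)\},\qquad\beta=\Theta^2(2D/\sigma)^{C_3},
\]
where $C_3$ is a sufficiently large absolute constant. Suppose that
\[
q\ge\beta\qquad\text{and}\qquad p\le\frac{\sqrt{rq}}{\beta n}.
\]
Let $f$ be any estimator that, for each $\Omega$, is a polynomial of degree at most $D$ in the observed values. Then for every index $\alpha$,
\[
\E\big[(f-\X^*_\alpha)^2\,\big|\,\alpha\notin\Omega\big]\ge(1-n^{-1/2})\,\E(\X_\alpha^*)^2 .
\]
\end{theorem}

The proof is in Appendix E. The conclusion says that $f$ is essentially no better than the estimate $0$.

For example, let $q=n$, $r=\lceil n^a\rceil$ with $0\le a<1$, and $\sigma=1$, and suppose that about $n^b$ entries are observed. Consistent estimation is possible for $b>2+a$. It is possible in polynomial time for $b>(5+a)/2$. For $b<(5+a)/2$, all polynomials of degree up to a small positive power of $n$ fail.

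\begin{remark}
Theorem \ref{thm:low} is an unconditional statement about polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof. It does not apply to noiseless data, and it matches \eqref{rate} only when $r\le q$ and $\Theta$ is small.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

We have shown that the transform in the tensor SVD can be learned exactly and efficiently from incomplete data. The additional cost is a factor $\max\{1,\sqrt{q/r}\}$ in the sample size, up to logarithms, and our lower bound indicates that this cost is computational.

Theorem \ref{thm:alg} assumes random factors and an incoherent transform, and its sample size grows polynomially with $\kappa$. It would be useful to relax these restrictions, and to extend Theorem \ref{thm:low} to $rq\ll n$. We have not optimized the logarithmic factors or the running time.

\section*{Appendix A. Auxiliary Lemmas}

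In Appendices A, C and D, the notation $x\lesssim y$, or $x=\widetilde O(y)$, means $|x|\le C\Lambda^Cy$. Here $C$ may depend on $C_1$, but not on $C_0$, which is chosen last. Put
\[
\gamma=\sqrt{\omega/p_0}.
\]
Since $J\lesssim1$, condition \eqref{rate} makes $\gamma$ smaller than any required quantity $1/(C\Lambda^C)$. Also $1/n\le r/n\le\omega\le\gamma^2$, so $n$ is large and all hidden factors are at most $n$.

Let $t=\lceil100\log n\rceil$. For a random matrix $Z$, write $\|Z\|_{L^t}=(\E\|Z\|^t)^{1/t}$. By Markov's inequality, $\|Z\|\le 3\|Z\|_{L^t}$ except with probability $n^{-100}$. Taking a maximum over $n^{O(1)}$ matrices costs a constant factor in $L^t$. We use at most $n^{10}$ high-probability bounds and take their intersection without comment. In particular, we may truncate the noise in the batches symmetrically at a level $\widetilde O(\sigma\sqrt r/n)$.

We use three known inequalities, for matrices of dimensions $n^{O(1)}$.
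\begin{itemize}
\item[(T1)] \emph{Matrix Bernstein} \cite{Tropp}. Let $S_i$ be independent and centered, with $\|S_i\|\le b$ and $\|\sum\E S_iS_i^T\|$, $\|\sum\E S_i^TS_i\|\le s^2$. Then $\|\sum S_i\|_{L^t}\lesssim s+b$.
\item[(T2)] \emph{Independent blocks} \cite[Theorem A.1]{CGT}. If $S$ is obtained by stacking at most $n$ independent row blocks $S_i$, then $\|S\|_{L^t}\lesssim\|\sum\E S_i^TS_i\|^{1/2}+\max_i\|S_i\|_{L^t}$.
\item[(T3)] \emph{Hypercontractivity} \cite[Chapter 5]{Janson}. A vector $z$ of polynomials of bounded degree in Gaussian variables satisfies $\|z\|_{L^t}\lesssim\|z\|_{L^2}$.
\end{itemize}

Let $\mathbb T_k=\{A_kZ^T+YB_k^T:Y,Z\in\R^{n\times r}\}$ be the tangent space at $M_k$. Write $\|R\|_{2,\infty}$ for the largest row norm of $R$, and define
\[
\tn R=\max\Big\{\|R\|,\ \sqrt{n/r}\,\|R\|_{2,\infty},\ \sqrt{n/r}\,\|R^T\|_{2,\infty},\ \|R\|_\infty/\omega\Big\}.
\]

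\begin{lemma}\label{lem:good}
Under the hypotheses of Theorem \ref{thm:alg}, the following hold with probability at least $1-n^{-20}$.

(a) The singular values of $A_k$ and $B_k$ lie in $[0.9,1.1]$, and their rows have norm $\lesssim\sqrt{r/n}$. Any submatrix formed by at most $n/\Lambda^3$ of their rows has norm at most $1/(100\kappa)$. The $r$ nonzero singular values of $M_k$ lie in $[1/(2\kappa),2]$.

(b) $\|\X^*\|_\infty\lesssim\sqrt r/n$. Hence every tube of $\X^*$ has norm $\lesssim\sqrt{rq}/n$.

(c) $\tn{\X^*(v)}\lesssim\|v\|$ for all $v$.

(d) $\frac r{8\kappa^2}\|v\|^2\le\|\X^*(v)\|_F^2\le8r\|v\|^2$ for all $v$.

(e) $\sum_{j\ne k}\langle M_j,\Delta\rangle^2\lesssim(r^2/n)\|\Delta\|_F^2$ for all $k$ and all $\Delta\in\mathbb T_k$.
\end{lemma}

\begin{proof}
An $h\times r$ standard Gaussian matrix has norm at most $\sqrt h+\sqrt r+x$ and, if $h\ge r$, least singular value at least $\sqrt h-\sqrt r-x$, except with probability $2e^{-x^2/2}$. This gives (a), with a union bound over the at most $n^h$ sets of $h=\lfloor n/\Lambda^3\rfloor$ rows.

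The matrices $M_k$ are independent. Their entries are centered and uncorrelated, with variance at most $r/n^2$. So (T3) gives (b).

For (c), the entrywise bound follows from (b). By (T2) and (T3), the $q\times n$ matrix formed by the $i$-th rows of the $M_k$ has norm $\lesssim\sqrt{qr}/n+\sqrt{r/n}\le2\sqrt{r/n}$. This bounds the rows of $\X^*(v)$, and the columns are similar. For the spectral norm, condition on matrices $A_k$ of norm at most $2$. For a unit vector $x$, the matrix with rows $x^TM_k$ has independent Gaussian entries of variance at most $4/n$. Its norm is at most $C$ except with probability $e^{-3n}$. A $1/2$-net of $5^n$ vectors $x$ then gives $\|\X^*(v)\|\le2C\|v\|$.

For (d), we bound the eigenvalues of $\Gamma=(\langle M_j,M_k\rangle)_{j,k}$. Its diagonal lies in $[r/(4\kappa^2),4r]$, and $\|\Gamma\|_{L^t}\lesssim r$ by (T2) and (T3). Its off-diagonal part is four times the average, over all $S\subset\{1,\dots,q\}$, of its $S\times S^c$ block padded with zeros. Given $(M_k)_{k\notin S}$, the rows of this block are independent, with second moment matrices at most $(r/n^2)\Gamma_{S^c,S^c}$. By (T3), each row has $L^t$ norm $\lesssim r\sqrt q/n$. So (T2) bounds the off-diagonal part by $\widetilde O(r\sqrt q/n)\le r/(8\kappa^2)$.

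For (e), condition on $A_k,B_k$, and apply (T2) to the projections of the $M_j$, $j\ne k$, onto $\mathbb T_k$. Their second moment matrices are at most $(r/n^2)I$. Since $\dim\mathbb T_k\le2rn$, their $L^t$ norms are $\lesssim r/\sqrt n$.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{thm:stat}}

By scaling, take $c=1$. Every element of $\mathcal M_1$ is a cubic polynomial in $2rnq+q^2\le3rnq$ parameters, each bounded by $n^{O(1)}$. Hence $\mathcal M_1$ contains an $n^{-10}$-net in Frobenius norm with at most $\exp(Crnq\log n)$ elements.

Let $\ell(\X)=\|\PO(\X-\Y)\|_F^2-\|\PO(\X^*-\Y)\|_F^2$ and $\Delta=\X-\X^*$. Since $\|\Delta\|_\infty\le2$,
\[
\E e^{-\ell(\X)/4}\le\prod_\alpha\big(1-p+pe^{-\Delta_\alpha^2/8}\big)\le e^{-p\|\Delta\|_F^2/16}.
\]
By Markov's inequality and a union bound, with probability at least $1-n^{-10}$ every net point satisfies $\ell(\X)\ge p\|\Delta\|_F^2/4-Crnq\log n$.

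Except with probability $Cn^{-10}$, the noise has Frobenius norm at most $n^2$. Since $\ell(\widehat\X)\le0$, the net point nearest to $\widehat\X$ then has $\ell\le1$. The theorem follows. \qed

\section*{Appendix C. Analysis of Algorithm \ref{alg1}}

Define
\[
F_0=\sum_k\lambda_k(u_k\otimes u_k)(u_k\otimes u_k)^T,\qquad
\lambda_k=(n'/n)^4\Tr(\Sigma_k^4)\ge\frac{r}{81\kappa^4}.
\]

\begin{lemma}\label{lem:F}
With probability at least $1-2n^{-20}$, we have $\|F-F_0\|\lesssim r\gamma$.
\end{lemma}

\begin{proof}
We decouple $F$ and then apply a linear matrix inequality repeatedly, as in \cite{BLNH}. Write
\[
F_{(a,c),(b,d)}=\Tr(Z^1_aZ^2_bZ^3_cZ^4_d),
\]
where $Z^1,\dots,Z^4$ are four disjoint blocks of $\G$, the second and fourth with transposed slices. We call $a,b,c,d$ labels. Around the cycle they index rows and columns of $F$ alternately. Put $\nu=r/(n^2p_0)$, so that $q\nu\le n\nu\le\gamma^2$.

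\textbf{Step 1. Making the noise independent of the signal.}
Split each block into its signal part, from $\X^*$, and its noise part, from $\G-\X^*$. This gives $16$ terms, each linear in every block.

Condition on $\X^*$ satisfying Lemma \ref{lem:good}(b). The noise entries are then independent. Each is the centered version of $\chi y/p_0$, where $\chi$ is Bernoulli$(p_0)$ and $|y|\le b_0$ for a deterministic $b_0\lesssim\sqrt r/n$. By symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.4]{LT}, we may replace the entries of a noise block by independent variables $\pm b_0\chi/p_0$ with random signs. This loses a factor $2$ per block in the $L^t$ norm. The new blocks are independent of $\X^*$, so we drop the conditioning.

\textbf{Step 2. Decoupling the signal.}
Apply $U$ to the label of every signal block, which preserves the norm of the term. The slices of that block become submatrices of the $M_k$ or their transposes.

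Let $A$ and $B$ be the $n\times qr$ concatenations of the $A_k$ and of the $B_k$. Their restrictions to the rows in $I$ and in $I'$ are four independent matrices, one for each corner of the cycle. Where two signal blocks meet, the corner matrix $W$ enters only through
\[
W^TW=(n'/n)I+(W^TW-\E W^TW).
\]
Expand according to this sum. By Jensen's inequality, the centered part may be replaced by $W^TW-W'^TW'$ with an independent copy $W'$. This equals $G^TG'+G'^TG$ for the independent copies $G,G'=(W\pm W')/\sqrt2$. So we may replace it by $G^TG'$, losing a factor $2$. The identity part forces the two adjacent labels to be equal and merges the two blocks.

The term with identities at all four corners is $F_0$. Up to a constant, every other term is the trace of a cyclic product of between one and four \emph{independent} arrays, which we call links. A link is either a noise block or has slices $G_k\Sigma_k^jG_k'^T$, where $j$ is the number of blocks merged into it. Every link has independent slices. The entries of a slice $Z$ are centered and uncorrelated with variance $\lesssim\nu$. By (T1), (T3) and the Gaussian norm bound,
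\begin{equation}\label{link}
\|Z\|\lesssim1,\qquad\|Z\|_F\lesssim n\sqrt\nu,\qquad
|\Tr(ZR)|\lesssim\sqrt\nu\,\|R\|_F+\gamma^2\|R\|
\end{equation}
in $L^t$, for every fixed $R$.

\textbf{Step 3. Removing the labels.}
The label of a merged link indexes both rows and columns. The term is block diagonal in that label, so we may fix its value.

Next consider an unmerged link, say with row label $a$. Given the other links, the term consists of independent row blocks $\Xi(Z_a)$ for one linear map $\Xi$, and
\[
\sum_a\E\,\Xi(Z_a)^T\Xi(Z_a)\preceq\widetilde O(q\nu)\sum_{i,j}\Xi(E_{ij})^T\Xi(E_{ij}).
\]
By (T2), it suffices to bound two matrices. In the first, the label $a$ is \emph{fixed}. In the second, the link is \emph{opened}: its slices are replaced by the matrices $\sqrt{q\nu}\,E_{ij}$, labelled by $(i,j)$. Column labels are treated by transposition. Doing this for each unmerged link in turn leaves terms in which every link is fixed or opened.

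\textbf{Step 4. The remaining terms.}
If no link is opened, the term is a scalar $\Tr(ZR)$. Here $R$ is the product of the other links, or the identity if there are none. By \eqref{link}, this scalar is $\lesssim n\nu+\sqrt{n\nu}+\gamma^2\lesssim\gamma$.

If $s\ge1$ links are opened, they cut the cycle into arcs. The term is $(q\nu)^{s/2}$ times a Kronecker product with one factor per arc. An empty arc joins a row label to a column label and contributes an identity matrix. A nonempty arc contributes the product of its fixed slices, arranged as a matrix or a vector. By \eqref{link}, this product has Frobenius norm $\lesssim n\sqrt\nu$. There are at most $\min\{s,2\}$ nonempty arcs, so the term is
\[
\lesssim\sqrt{q\nu}+\sqrt q\,n\nu+qn^2\nu^2
\le\gamma+r\frac{\sqrt q}{np_0}+r\frac{rq}{(np_0)^2}\le3r\gamma.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:init}
With probability at least $1-3n^{-20}$, Algorithm \ref{alg1} outputs exactly $q$ vectors, and $\max_k\|v_k-u_k\|\lesssim\gamma$ up to order and signs.
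\end{lemma}

\begin{proof}
Let $\Pi(G)=\sum_k(u_k^TGu_k)u_ku_k^T$ be the projector onto the range of $F_0$. Lemma \ref{lem:F} and Wedin's perturbation theorem give $\|\widehat\Pi-\Pi\|\lesssim\gamma$. For $\Pi$, both sums in Step 3 equal $I$. So $\Pi$ is feasible, and $\eta:=\|\Phi-\Pi\|\lesssim\gamma$.

Suppose $x$ passes the test in Step 4. Then $\sum_k\langle x,u_k\rangle^4\ge0.8$, so $\langle x,u_k\rangle^2\ge0.8$ for some $k$. The matrix $\Pi(xx^T)$ has leading eigenvector $u_k$ and spectral gap at least $0.6$. Hence the recorded vector is within $C\eta$ of $\pm u_k$.

It remains to show that each $k$ occurs. Write $G=g\,u_ku_k^T+G^\perp$, with $g$ standard Gaussian and independent of $G^\perp$. Jensen's inequality, the constraints on $\Phi$, and the bound for matrix Gaussian series \cite{Tropp} give
\[
\E\|\Phi(G^\perp)\|\le\E\|\Phi(G)\|\le s:=\sqrt{2\log(2q)}.
\]
With probability at least $(2q)^{-C}$, we have both $\|\Phi(G^\perp)\|\le2s$ and $g\ge2000s$. Then $\|\Phi(G)/g-u_ku_k^T\|\le\eta+10^{-3}$, so $x$ is close to $\pm u_k$ and passes the test. For large $C_1$, every $k$ occurs among the $n^{C_1}$ trials except with probability $n^{-20}$.

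Step 5 therefore keeps one vector for each $k$. Clipping does not increase its distance to $\pm u_k$.
\end{proof}

\section*{Appendix D. Proof of Theorem \ref{thm:alg}}

Condition on the conclusions of Lemmas \ref{lem:good} and \ref{lem:init}. Changing the signs of both $u_k$ and $M_k$ affects neither $\X^*$ nor Lemma \ref{lem:good}, so we assume that $v_k$ is close to $u_k$. For the current state of Algorithm \ref{alg2}, define
\[
e=\max_k\|v_k-u_k\|,\qquad\delta=\max_k\tn{L_k-M_k},\qquad\rho=e+\delta+\sigma,\qquad\varepsilon=e+\gamma\rho .
\]
Initially $e\lesssim\gamma$ and $\delta\lesssim1$. Each new batch is independent of the current state.

\textbf{Step 1. The noise in a new batch.}
The polar factor is a nearest orthogonal matrix, so $\|\widetilde V-U\|_F\le2e\sqrt q$. Write
\[
\mathcal W=\X^*-\X=\sum_k(M_k-L_k)\otimes\tilde v_k+\sum_kM_k\otimes(u_k-\tilde v_k).
\]
Use the orthogonality of $\widetilde V$ for the first sum and Lemma \ref{lem:good}(b),(c) for the second. This gives, for all $i$ and $j$,
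\begin{equation}\label{W}
\|\mathcal W_{i\cdot\cdot}\|_F+\|\mathcal W_{\cdot j\cdot}\|_F\lesssim(e+\delta)\sqrt{qr/n},\qquad
\|\mathcal W\|_\infty\lesssim(e+\delta)\,\omega\sqrt q .
\end{equation}

Fix $k$ and drop it from the notation. Let $\G=\Fill(\X)$, $\N=\G-\X^*$ and $N=\N(v)$. The variables $v_l\N_{ijl}$ are independent and centered. Since $\|v\|_\infty\lesssim q^{-1/2}$, \eqref{W} shows that each is $\lesssim\rho\omega/p_0=\rho\gamma^2$. For fixed $i$, or for fixed $j$, their variances have sum $\lesssim\rho^2r/(np_0)\le\rho^2\gamma^2$. So for fixed vectors $y_j,y_{ij}$ of norm at most one, (T1) gives
\begin{equation}\label{N}
\|N\|\lesssim\gamma\rho,\qquad
\Big\|\sum_jN_{ij}y_j\Big\|\lesssim\gamma\rho,\qquad
\Big\|\sum_{i,j}N_{ij}y_{ij}\Big\|\lesssim\rho\sqrt{r/p_0}.
\end{equation}
The same holds for $N^T$. Taking for $y_{ij}$ the matrix units, and then the rescaled tubes of $\X^*$, yields
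\begin{equation}\label{N2}
\|N\|_F\lesssim\rho\sqrt{r/p_0},\qquad
\|\X^{*\dagger}(N)\|\lesssim\rho\sqrt{r/p_0}\cdot\sqrt{rq}/n\le r\gamma\rho .
\end{equation}
Put $H=\G(v)-M=\X^*(v-u)+N$. Then $\|H\|\lesssim\varepsilon$ by Lemma \ref{lem:good}(c).

\textbf{Step 2. The sketching matrices.}
In Step 1 of Algorithm \ref{alg2} we have $\varepsilon\lesssim\gamma$. Before any row is set to zero, the least singular value of $P^TMQ$ is at least $1/(2\kappa)-2\|H\|$. At most $n/\Lambda^3$ rows of each of $P$ and $Q$ are set to zero. By Lemma \ref{lem:good}(a), this changes $P^TMQ$ by at most $1/(25\kappa)$ in norm. Hence the final matrices satisfy
\begin{equation}\label{PQ}
\|P\|,\|Q\|\le1,\qquad\|P\|_{2,\infty},\|Q\|_{2,\infty}\lesssim\sqrt{r/n},\qquad\|(P^TMQ)^{-1}\|\le4\kappa .
\end{equation}

\textbf{Step 3. The slice update.}
Consider one round, and suppose that $\varepsilon\le1/(C\Lambda^C)$ for a sufficiently large $C$. A superscript $+$ denotes an updated quantity. Since $M$ has rank $r$,
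\[
M=MQ(P^TMQ)^{-1}P^TM,\qquad
L^+=(M+H)Q\big(P^T(M+H)Q\big)^{-1}P^T(M+H).
\]
The matrices $MQ$ and $M^TP$ have norms $\lesssim1$ and row norms $\lesssim\sqrt{r/n}$. By Lemma \ref{lem:good}(c), \eqref{N} and \eqref{PQ}, the matrices $HQ$ and $H^TP$ satisfy the same bounds with an extra factor $\varepsilon$. The two inverses differ by $\widetilde O(\varepsilon)$. Replacing the three factors one at a time, and using $r/n\le\omega$, we get
\begin{equation}\label{L}
\tn{L^+-M}\lesssim\varepsilon .
\end{equation}

Let $\Delta=L^+-M$. It has rank at most $2r$, so $\|\Delta\|_F\lesssim\sqrt r\,\varepsilon$. Its projection onto $\mathbb T_k^\perp$ equals that of $HQ(P^T(M+H)Q)^{-1}P^TH$, and so has Frobenius norm $\lesssim\sqrt r\,\varepsilon^2$. Apply Lemma \ref{lem:good}(e) to the tangent part of $\Delta$ and Lemma \ref{lem:good}(d) to the rest. This gives
\begin{equation}\label{cross}
\Big(\sum_{j\ne k}\langle M_j,\Delta\rangle^2\Big)^{1/2}\lesssim r\varepsilon(\gamma+\varepsilon),\qquad|\langle M_k,\Delta\rangle|\lesssim r\varepsilon .
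\end{equation}

\textbf{Step 4. The transform update.}
Let $R=\G(v)-L^+=\X^*(v-u)+N-\Delta$. Since $\varepsilon\le2\rho$, we have $\|R\|_\infty\le\|R\|\lesssim\rho$ and $\|R\|_F\lesssim\rho\sqrt{r/p_0}$.

The tensor $\N'=\G'-\X^*$ is independent of $R$. Its entries are independent and centered, with size $\lesssim\sqrt r/(np_0)$ and variance $\lesssim r/(n^2p_0)$. By (T1),
\[
\|\N'^\dagger(R)\|\lesssim\sqrt{\frac{qr}{n^2p_0}}\,\|R\|_F+\frac{\sqrt r}{np_0}\|R\|_\infty\lesssim r\rho\,\frac{\sqrt q}{np_0}\le r\gamma\rho .
\]
Combining this with \eqref{N2}, we obtain
\[
v'-u=\Big(I-\frac{\X^{*\dagger}\X^*}{8r}\Big)(v-u)+\frac1{8r}\sum_j\langle M_j,\Delta\rangle u_j+\widetilde O(\gamma\rho).
\]
By Lemma \ref{lem:good}(d), the matrix in parentheses has norm at most $1-a$, where $a=1/(64\kappa^2)$. By \eqref{cross}, the component of $v'$ orthogonal to $u$ has norm at most $(1-a)e+\widetilde O(\varepsilon^2+\gamma\rho)$, and $\langle v',u\rangle=1+\widetilde O(\varepsilon)$. The distance from $v'/\|v'\|$ to $u$ is at most the ratio of these two quantities, and clipping does not increase it.

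Thus there is a number $K=C\Lambda^C$ such that, whenever $e+\gamma\rho\le1/K$,
\begin{equation}\label{rec}
e^+\le(1-a)e+K(e^2+\gamma\rho),\qquad\delta^+\le K(e+\gamma\rho).
\end{equation}

\textbf{Step 5. Contraction.}
Let $z=e+\sqrt\gamma\,\delta$, so that $\gamma\rho\le\sqrt\gamma\,z+\gamma\sigma$. Initially $z\lesssim\sqrt\gamma$, and hence $z\le a/(4K)$ for large $C_0$. As long as this bound holds, \eqref{rec} applies and gives
\[
z^+\le(1-a+Kz+3K\sqrt\gamma)\,z+2K\gamma\sigma\le(1-a/2)\,z+2K\gamma\sigma .
\]
For small $\gamma$, this preserves $z\le a/(4K)$. Iterating, and using the second inequality of \eqref{rec} in the last round, we get
\[
e+\delta\lesssim\gamma\sigma+(1-a/2)^{T-1}\lesssim\gamma\sigma+n^{-C_1/128}.
\]
By \eqref{W}, $\|\X-\X^*\|_F\lesssim(e+\delta)\sqrt{qr}$, while $\|\X^*\|_F\ge\sqrt{qr}/(2\kappa)$. Since $\gamma\lesssim\sqrt{\omega/p}$, this proves (i).

\textbf{Step 6. Exact recovery.}
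Let $\sigma=0$. By Lemma \ref{lem:good}(d),(e), the cosine of the angle between $\mathbb T_j$ and $\mathrm{span}\{M_k:k\ne j\}$ is $\lesssim\sqrt{r/n}$, and hence at most $1/2$. So for $\Delta\in\mathbb T_j$,
\begin{equation}\label{angle}
\Big\|\Delta+\sum_{k\ne j}b_kM_k\Big\|_F^2\gtrsim\|\Delta\|_F^2+r\sum_{k\ne j}b_k^2 .
\end{equation}
By Lemma \ref{lem:good}(a),(b), every entry of the matrix on the left is therefore $\lesssim\sqrt{r/n}$ times its Frobenius norm.

Let $\mathbb S$ be the space of tensors whose $j$-th transformed slice has this form for every $j$. The transform preserves the norms of tubes, so $\|\mathcal E\|_\infty\lesssim\sqrt{r/n}\,\|\mathcal E\|_F$ on $\mathbb S$. Equivalently, the projection $s_\alpha$ of each standard basis tensor onto $\mathbb S$ has $\|s_\alpha\|_F^2\lesssim r/n$. The space $\mathbb S$ depends only on $\X^*$. Conditioning only on $\X^*$, we apply (T1) to $\sum_\alpha(\mathbf 1_{\alpha\in\Omega}/p-1)s_\alpha s_\alpha^T$ and get
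\begin{equation}\label{inj}
\|\PO(\mathcal E)\|_F^2\ge\frac p2\|\mathcal E\|_F^2\qquad\text{for all }\mathcal E\in\mathbb S .
\end{equation}

Write $\theta=(Y_k,Z_k,w_k)_k$ and $\Psi(\theta)=\sum_kY_kZ_k^T\otimes w_k$. With $c_k=\|v_k\|^2/\langle u_k,v_k\rangle$, define $\theta^*$ by
\[
Y_k=M_kQ_k/c_k,\qquad Z_k^T=(P_k^TM_kQ_k)^{-1}P_k^TM_k,\qquad w_k=c_ku_k .
\]
This point lies in the affine space of Step 3, and $\Psi(\theta^*)=\X^*$. By Step 5, it is within $n^{C-C_1/128}$ of the starting point, with $C$ independent of $C_1$.

Let $\dot\theta$ be a direction in the affine space. The $j$-th transformed slice of $\Psi'(\theta^*)\dot\theta$ is $\Delta_j+\sum_kb_{jk}M_k$, where
\[
\Delta_j=c_j(\dot Y_jZ_j^T+Y_j\dot Z_j^T)\in\mathbb T_j,\qquad b_{jk}=\langle\dot w_k,u_j\rangle/c_k .
\]
Hence $\Psi'(\theta^*)\dot\theta\in\mathbb S$. The constraint $\langle\dot w_k,v_k\rangle=0$ gives $|\langle\dot w_k,u_k\rangle|\le e\|\dot w_k\|$, so $\|\dot w_k\|^2\lesssim\sum_{j\ne k}b_{jk}^2$. The constraint $\dot Z_j^TQ_j=0$ gives $c_j\dot Y_j=\Delta_jQ_j$. By \eqref{PQ}, the least singular value of $Y_j$ is $\gtrsim1$, so $\|\dot Y_j\|_F+\|\dot Z_j\|_F\lesssim\|\Delta_j\|_F$. Now \eqref{angle} yields
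\[
\|\Psi'(\theta^*)\dot\theta\|_F^2\gtrsim\sum_j\|\Delta_j+b_{jj}M_j\|_F^2+r\sum_k\|\dot w_k\|^2\gtrsim\|\dot\theta\|^2 .
\]

The residual vanishes at $\theta^*$. So by \eqref{inj} and $p\ge1/n$, the Hessian of the objective there is at least $n^{-2}I$ on the affine space. The objective is a polynomial of degree six. On the unit ball around $\theta^*$, its second and third derivatives are at most $n^C$, with $C$ independent of $C_1$. Its Hessian therefore lies between $\frac12n^{-2}I$ and $n^CI$ on the ball of radius $n^{-C-3}$. For large $C_1$, this ball contains the starting point, and each gradient step multiplies the distance to $\theta^*$ by at most $1-\frac12n^{-C_1-2}$. This proves (ii). \qed

\section*{Appendix E. Proof of Theorem \ref{thm:low}}

The rows of a Haar matrix are dependent. The next lemma shows that sums over these rows nevertheless have joint cumulants as small as in the independent case. Its proof upgrades an asymptotic estimate by treating $1/q$ as a variable, an idea we borrow from \cite{CGTH}.

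\begin{lemma}\label{lem:haar}
Let $B_1,\dots,B_s$ partition $\{1,\dots,m\}$ into blocks of even size, and let $q\ge m^2$. For indices $l_1,\dots,l_m$, put $S_B=\sum_{k=1}^q\prod_{t\in B}U_{kl_t}$. Then
\[
|\cum(S_{B_1},\dots,S_{B_s})|\le m^{Cm}q^{1-m/2}.
\]
\end{lemma}

\begin{proof}
By permuting columns, assume that all $l_t\le m$. Let $\bar S_i=q^{|B_i|/2-1}S_{B_i}$. We must bound $\cum(\bar S_1,\dots,\bar S_s)$ by $m^{Cm}q^{1-s}$.

\textbf{Step 1. Analyticity in $z=1/q$.}
Let $I\subset\{1,\dots,s\}$, and let $2h$ be the size of $\bigcup_{i\in I}B_i$. For pairings $\pi,\pi'$ of this set, put $\Gamma(z)_{\pi\pi'}=z^{h-\mathrm{loops}(\pi,\pi')}$, where $\mathrm{loops}$ counts the components of $\pi\cup\pi'$. The Weingarten formula \cite{CSn} states that
\[
\E\prod_tU_{k_tl_t}=q^{-h}\sum_{\pi,\pi'}\big(\Gamma(z)^{-1}\big)_{\pi\pi'},
\]
where $\pi$ pairs equal $k$-indices and $\pi'$ pairs equal $l$-indices. Summing over the row indices gives
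\[
\E\prod_{i\in I}\bar S_i=\sum_{\pi,\pi'}z^{|I|-c(\pi)}\big(\Gamma(z)^{-1}\big)_{\pi\pi'}.
\]
Now $\pi$ is arbitrary, and $c(\pi)\le|I|$ is the number of components formed when $\pi$ joins the blocks.

The diagonal entries of $\Gamma(z)$ equal $1$. For complex $|z|\le m^{-2}$, its absolute row sums are $\prod_{j=0}^{h-1}(1+2j|z|)\le3/2$. So $\Gamma(z)^{-1}$ is analytic on this disc, with entries at most $2$ in modulus. By the moment--cumulant formula, our cumulant equals $\phi(1/q)$ for a function $\phi$ that is analytic and bounded by $m^{Cm}$ on the disc.

\textbf{Step 2. The order of vanishing.}
Fix $m$ and let $q\to\infty$. We follow the classical argument for functions of sample means \cite{JM}. The first $m$ columns of $U$ have the law of $G(G^TG)^{-1/2}$ for a standard Gaussian $q\times m$ matrix $G$. Let $\bar y$ collect the averages, over the rows of $G$, of all monomials of degree at most $m$. Then $\bar S_i$ is a fixed function of $\bar y$ that is smooth near $\E\bar y$.

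We have $|\bar S_i|\le q^m$, and $\bar y-\E\bar y=O(q^{-1/2})$ in every $L^j$. Hence $\bar S_i$ differs from its Taylor polynomial of degree $2s$ by $O(q^{-s})$ in every $L^j$.

By the Leonov--Shiryaev formula \cite{LS}, a joint cumulant of $s$ monomials in $\bar y-\E\bar y$ is a sum of products of cumulants of their factors. The sum runs over the partitions of the factors that connect all $s$ monomials. A part of size $j$ contributes $O(q^{1-j})$, and connectedness forces $\sum(j-1)\ge s-1$. Thus $\phi(1/q)=O(q^{1-s})$, and $\phi$ vanishes to order at least $s-1$ at zero.

The Schwarz lemma now gives $|\phi(1/q)|\le m^{Cm}(m^2/q)^{s-1}$ for all $q\ge m^2$.
\end{proof}

We now prove Theorem \ref{thm:low}. Let $x=(n/\sqrt r)\X^*$. Its entries have unit variance, and
\[
x_{ijl}=r^{-1/2}\sum_{k=1}^q\sum_{k'=1}^rU_{kl}\,a_{kk'}(i)\,b_{kk'}(j)
\]
with independent standard Gaussian vectors $a_{kk'},b_{kk'}$. For fixed $\Omega\not\ni\alpha$, the least mean squared error of a polynomial of degree $D$ for $x_\alpha$ is $1-\mathrm{Corr}^2$, where $\mathrm{Corr}=\sup_f\E[fx_\alpha]/\sqrt{\E f^2}$.

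\textbf{Step 1. Reduction to cumulants.}
Suppose a random vector $X$ is observed in standard Gaussian noise. Theorem 2.2 of \cite{SW} states that $\mathrm{Corr}^2\le\sum_{|\mathbf a|\le D}k_{\mathbf a}^2/\mathbf a!$, where $k_{\mathbf a}$ is the joint cumulant of the target and of $\mathbf a_i$ copies of each $X_i$. The target need not be a function of $X$, since one may append a vanishing multiple of it to $X$.

Apply this with $X=x_\Omega/\sigma$ and average over $\Omega$. We get
\begin{equation}\label{sw}
\E\,\mathrm{Corr}^2\le\sum_{m=1}^{D+1}\sigma^{-2m}\sum_{\alpha_2,\dots,\alpha_m\ne\alpha_1}p^{h-1}\cum(x_{\alpha_1},\dots,x_{\alpha_m})^2,
\end{equation}
where $\alpha_1=\alpha$ and $h$ is the number of distinct indices among $\alpha_1,\dots,\alpha_m$.

\textbf{Step 2. Bounding one cumulant.}
Regard $\alpha_t=(i_t,j_t,l_t)$ as an edge from row $i_t$ to column $j_t$. Given $U$, the $qr$ summands of $x$ are independent. So the conditional cumulant of $(x_{\alpha_t})_{t\in B}$ is $r^{1-|B|/2}c_BS_B$, where
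\[
c_B=\cum\big(a(i_t)b(j_t):t\in B\big),\qquad|c_B|\le m^{C|B|}.
\]
By independence and sign symmetry, $c_B=0$ unless the edges of $B$ form a connected multigraph with even degrees. In particular, $|B|$ is even. The law of total cumulance \cite{Br} gives
\[
\cum(x_{\alpha_1},\dots,x_{\alpha_m})=\sum_{\{B_1,\dots,B_s\}}r^{s-m/2}\prod_ic_{B_i}\cdot\cum(S_{B_1},\dots,S_{B_s}),
\]
where the sum is over all partitions of $\{1,\dots,m\}$.

If $|B|=2$, then $S_B$ is constant, because $U$ is orthogonal. Such a block makes the term vanish when $s\ge2$. When $s=1$, a nonzero term would require $\alpha_2=\alpha_1$, which is excluded. So all blocks have size at least four, and $s\le m/4$. Since $q\ge\beta\ge m^2$, Lemma \ref{lem:haar} gives
\begin{equation}\label{cumb}
\cum(x_{\alpha_1},\dots,x_{\alpha_m})^2\le m^{Cm}r^{-m/2}q^{2-m}.
\end{equation}

Moreover, the cumulant vanishes unless all degrees are even and every connected component has at least four edges, counted with multiplicity. By the sign symmetry of the columns of $U$, every third index must also occur an even number of times.

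\textbf{Step 3. Counting.}
There are at most $m^{3m}$ patterns of equalities among the coordinates of $\alpha_1,\dots,\alpha_m$. Fix a pattern with nonzero cumulant. Let $g$ be its number of distinct rows plus distinct columns, and $\ell$ its number of distinct third indices. At most $n^{g-2}q^{\ell-1}$ tuples have this pattern. By \eqref{cumb} and the bound on $p$, their contribution to \eqref{sw} is at most
\begin{equation}\label{count}
m^{Cm}\sigma^{-2m}\cdot\frac{q}{n\sqrt{rq}}\cdot\Big[\beta^{-(h-1)}q^{\ell-m/2}\Big]\cdot\Big[n^{g-h}(rq)^{-(m-h)/2}\Big].
\end{equation}
The fraction is at most $n^{-1/2}$.

For the first bracket, note that $h\ge2$ and $\ell\le\min\{h,m/2\}$. If $h\ge m/4$, then $h-1\ge m/8$. Otherwise $q^{\ell-m/2}\le q^{-m/4}$. In both cases the bracket is at most $\beta^{-m/8}$.

For the second bracket, consider the multigraph with $g$ vertices and one edge for each of the $h$ distinct indices. Let $\tau$ be the number of its components that are trees. Then $g-h\le\tau\le m/4$. In a tree component, evenness of the degrees forces every edge to occur an even number of times in the tuple. Such a component has at least four occurrences in all, so it contributes at least $2$ to $m-h$. Hence $m-h\ge2\tau$, and the bracket is at most $(n/(rq))^\tau\le\Theta^{m/4}$.

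Finally, $\Theta^{m/4}\beta^{-m/8}=(\sigma/(2D))^{C_3m/8}$ and $m\le2D$. Summing \eqref{count} over all patterns gives, for large $C_3$,
\[
\E\,\mathrm{Corr}^2\le n^{-1/2}\sum_{m\ge4}2^{-m}\le n^{-1/2}.
\]
This proves the theorem. \qed

\end{document}
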